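# Exact Learning of Functions of Small Rational Degree with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function has rational degree at most $k$ if it is a quotient of two real polynomials of degree at most $k$. We prove that DNF formulas of rational degree $O(\log n)$, with polynomially many terms or with terms of logarithmic length, are exactly learnable from membership queries alone in randomized polynomial time. The main step is a self-corrector with $2^{O(k)}$ queries for all functions of rational degree $k$. With no assumption on the DNF, we show that functions of rational degree $k$, and functions of sensitivity $k$, are exactly learnable in deterministic time $k^{O(k)}\mathrm{poly}(n)$. All hypotheses are Boolean circuits.

## 1 Introduction

Membership queries suffice to approximate a DNF formula in polynomial time under the uniform distribution [**Jac97**]. They do not suffice to identify it, because a single term of length $k$ already requires $\Omega(2^k)$ queries [**Ang88**]. Even when few queries are enough, choosing and interpreting them may be hard. The learners of [**BC+96**] for monotone functions and for $O(\log n)$-CDNF use an NP-oracle. For monotone functions, time polynomial in the DNF and CNF sizes is now ruled out under the Exponential Time Hypothesis [**BI95**, **KKW26**].

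Domingo [**Dom96**] looked for classes where no such oracle is needed. His non-monotone classes are $O(\sqrt{\log n})$-size CDNF and Sat-$j$ $O(\log n)$-DNF for constant $j$; for the latter see also [**KM93**, **BF+94**]. The first class is handled through its short formulas, and the second through its Fourier spectrum.

These classes have a property in common: their members are quotients of two real polynomials of degree $O(\log n)$. We show that this property alone allows approximate learning to be turned into exact learning. As a consequence, $m$-term DNF formulas of rational degree $k$ are exactly learnable from membership queries in randomized time $\mathrm{poly}(n,m,2^k)$. For formulas with any number of terms of length at most $w$, the time is $\mathrm{poly}(n,2^{w+k})$. The exponential dependence on $k$ is necessary. The polynomial-time cases include the classes above, all of $O(\log n)$-CDNF, and formulas whose degree, sensitivity and certificate complexity are all $\Omega(\log^2 n)$.

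Our approach is algebraic. We prove that a function of rational degree $k$ on $8k+2$ variables can be reconstructed efficiently from the middle layer of its truth table. This fails for real polynomials, even linear ones, since a linear form vanishes on that layer. For Boolean functions it holds because the value $0$ and the value $1$ each have a low-degree witness. We lift the two witnesses from the layer together, in the manner of Hensel's lemma.

We then drop the assumption on the DNF. We construct a set of $k^{O(k)}\log n$ assignments that distinguishes any two functions of rational degree $k$, and we give a deterministic non-adaptive learner running in time $k^{O(k)}\mathrm{poly}(n)$. The same holds for sensitivity $k$.

The bounds that we can derive from earlier work have an exponent at least quadratic in $k$. They come from combining [**KM93**] with the degree bounds of [**KK+26**, **Hua19**], or from reconstruction from a Hamming ball [**GN+16**]. For $k=O(\log n)$ our time is $n^{O(\log\log n)}$, in place of $n^{O(\log n)}$ or more. We do not reach polynomial time in this generality.

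Section 2 contains the definitions and the reduction from exact learning to self-correction. Section 3 constructs the self-corrector and applies it to DNF formulas. Section 4 treats arbitrary functions, and Section 5 lists the questions that remain.

## 2 Preliminaries

Addition of assignments is over $GF(2)^n$. We write $1_S$ for the assignment whose set of ones is $S$, and $e_i$ for $1_{\{i\}}$. A set $B$ is a *sensitive block* of $f$ at $x$ if $f(x+1_B)\ne f(x)$. It is *minimal* if no proper subset is a sensitive block. The *sensitivity* of $f$ is the maximum over $x$ of the number of sensitive blocks of size one.

A $w$-DNF has at most $w$ literals in each term, and a $w$-CNF at most $w$ in each clause. A function is a $w$-CDNF if it has both forms. It is an $m$-size CDNF if it has a DNF with $m$ terms and a CNF with $m$ clauses. A DNF is Sat-$j$ if no assignment satisfies more than $j$ terms.

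A learner is given $n\ge2$ and the parameters of the class. A randomized *exact* learner must output, with probability at least $2/3$, a circuit that equals the target on every assignment. A learner is *non-adaptive* if it chooses all its queries before seeing any answer.

Every function from the cube to a field is a unique multilinear polynomial, and its *degree* is the degree of that polynomial. Products are always products of functions on the cube. We use two elementary facts:

- A function on $\{0,1\}^d$ that is nonzero at exactly one point has degree $d$.
- A function of degree at most $d$ that vanishes at all points of weight at most $d$ is zero.

**Definition 1.** A *$k$-pair* for a Boolean function $f$ consists of two polynomials $P,Q$ of degree at most $k$ such that $P$ is nonzero exactly on $f^{-1}(1)$ and $Q$ is nonzero exactly on $f^{-1}(0)$. The *rational degree* of $f$ is the least $k$ for which $f$ has a real $k$-pair.

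For a pair, $PQ=0$ and $P+Q$ is nowhere zero, so $f=P/(P+Q)$. Conversely, if $f=A/B$ with $B$ nowhere zero, then $(A,B-A)$ is a pair. Thus this is the usual notion of rational degree [**NS94**]. It does not increase when variables are replaced by constants or literals. We always take $k\geq1$, and "of rational degree $k$" means "of rational degree at most $k$", and likewise for sensitivity.

**Proposition 2.** *A $w$-CDNF and a $w$-size CDNF have rational degree at most $w$. A Sat-$j$ $w$-DNF has rational degree at most $jw$.*

*Proof.* For a $w$-CDNF, let $P$ be the sum of the terms and $Q$ the sum of the negated clauses. For a $w$-size CDNF, let $P$ be the product over the clauses of the number of true literals, and $Q$ the product over the terms of the number of false literals. For a Sat-$j$ $w$-DNF whose terms have sum $S$, we have $f=1-\prod_{i=1}^j(1-S/i)$, and $(f,1-f)$ is a pair. □

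Rational degree can be much smaller than these descriptions suggest. Following [**IJ+23**], take $t$ disjoint groups of $2t$ variables, and let $f$ say that some group has exactly $t$ ones. This is a $2t$-DNF with at most $t4^t$ terms. It has a $2t$-pair: $P$ is the sum of the terms, and $Q$ is the product over the groups of the weight minus $t$. Yet its degree is $2t^2$. It also has $t(t+1)$ sensitive variables at any point where every group has weight $t+1$.

A *self-corrector with tolerance $\varepsilon$* for a class is a randomized algorithm that receives $x$ and an oracle $F$. Whenever $F$ differs from a member $f$ of the class on at most an $\varepsilon$ fraction of the cube, it must output $f(x)$ with probability at least $7/8$, for every $x$. Figure 1 shows the standard way to use one.

```
algorithm EXACT
  run the approximate learner with error ε, obtaining a circuit F
  choose independent random strings ρ_1, ..., ρ_M for the self-corrector
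  output a circuit that, on input x,
     runs the self-corrector on (x, F) with each ρ_i
     and returns the majority answer
```

**Fig. 1.** From approximate learning to exact learning.

**Lemma 3.** *Suppose a class has a self-corrector with tolerance $\varepsilon$ that always halts in time $T_1$. Suppose also that a learner finds in time $T_2$, with probability at least $5/6$, a circuit with error at most $\varepsilon$ under the uniform distribution. Then the class is exactly learnable, with the same queries, in time $\mathrm{poly}(n,T_1,T_2)$.*

*Proof.* Assume that $F$ has error at most $\varepsilon$. By Hoeffding's inequality, a suitable $M=O(n)$ makes the majority wrong at a fixed $x$ with probability at most $2^{-n}/6$. A union bound over $x$ finishes the proof. □

## 3 Learning DNF formulas

To correct the value at $x$, we choose a random small cube through $x$ whose middle layer consists of uniformly distributed points. Bafna, Srinivasan and Sudan [**BSS20**] used such cubes to correct polynomials in small characteristic. They also showed that in characteristic zero even linear polynomials need a number of queries that grows with $n$. The work therefore lies in reconstructing a Boolean function from the middle layer.

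### 3.1 Correcting functions of small rational degree

Fix $h\geq1$, let $q=2h$, and work over $GF(p)$ for a prime $p>q$. Let $L\subseteq\{0,1\}^q$ be the set of points of weight $h$. The function
$$\ell(a)=a_1+\dots+a_q-h$$
vanishes exactly on $L$. Let $R_d$ be the space of functions of degree at most $d$, with $R_d=\{0\}$ for $d<0$, and put
$$I_d^j=\ell^{\,j}R_{d-j}\subseteq R_d .$$
Then $I_a^i\cdot I_b^j\subseteq I_{a+b}^{i+j}$, and $I_d^j=\{0\}$ for $j>d$.

We use the following case of Wilson's rank formula [**Wil90**]. For $d\le h$ and $p>q$, the inclusion matrix of the $d$-subsets against the $h$-subsets of a $q$-set has rank $\binom qd$ over $GF(p)$. The next proposition is a well-known consequence.

**Proposition 4.** *Let $0\le d<h$. Multiplication by $\ell$ is injective on $R_d$, and the members of $R_d$ that vanish on $L$ are exactly those of $I_d^1$.*

*Proof.* If $G\in R_d$ and $\ell G=0$, then $G$ vanishes at every point of weight less than $h$. Hence $G=0$.

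By the rank formula, the monomials of degree exactly $d$ are linearly independent on $L$. So the kernel of restriction from $R_d$ to $L$ has dimension at most $\dim R_d-\binom qd=\dim R_{d-1}$. This kernel contains $\ell R_{d-1}$, which has that dimension by the first part. □

**Proposition 5.** *Let $G\in R_a$ and $H\in R_b$, where $a,b\geq0$ and $a+b<h$. Suppose $H$ has no zero on $L$. If $GH\in I_{a+b}^j$, then $G\in I_a^j$.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial.

Let $j\ge1$, and write $GH=\ell^jK$ with $K\in R_{a+b-j}$. Then $GH$ vanishes on $L$, and therefore so does $G$. If $a=0$, this gives $G=0$. Otherwise $G=\ell G'$ with $G'\in R_{a-1}$, by Proposition 4. Now
$$\ell\,(G'H-\ell^{j-1}K)=0,$$
and the function in parentheses has degree less than $h$. By Proposition 4 again, $G'H=\ell^{j-1}K\in I_{a+b-1}^{j-1}$. Induction gives $G'\in I_{a-1}^{j-1}$, so $G\in I_a^j$. □

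We now come to the reconstruction. The values on $L$ give information about a pair only modulo $\ell$. Each round below doubles the power of $\ell$ and leaves the degree bound unchanged.

**Lemma 6.** *Let $h=4k+1$ and $q=2h$. There is a deterministic algorithm that, given the values on $L$ of a function $g:\{0,1\}^q\to\{0,1\}$ of rational degree $k$, computes the whole truth table of $g$. It halts in time $2^{O(k)}$ on every input table.*

*Proof.* Suppose first that we know a prime $p>q$ such that $g$ has a $k$-pair $(P,Q)$ over $GF(p)$. The pair is used only in the analysis. The algorithm computes subspaces $V_j,W_j$ of $R_k$ for $j=1,2,4,\dots$, starting from
$$V_1=\{A\in R_k: A=0\text{ on }L\cap g^{-1}(0)\},$$
$$W_1=\{B\in R_k: B=0\text{ on }L\cap g^{-1}(1)\},$$
and continuing with
$$V_{2j}=\{A\in R_k:\ ABB'\in I_{3k}^{2j}\text{ for all }B,B'\in W_j\},$$
$$W_{2j}=\{B\in R_k:\ BAA'\in I_{3k}^{2j}\text{ for all }A,A'\in V_j\}.$$
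It is enough to impose these conditions on pairs of basis vectors. Each round therefore solves linear systems of size $2^{O(k)}$ over $GF(p)$.

We claim that, for every $j$ considered,
$$P\in V_j,\qquad Q\in W_j,\qquad Q\,V_j\subseteq I_{2k}^j,\qquad P\,W_j\subseteq I_{2k}^j. \tag{1}$$
For $j=1$ the first two statements are clear. The products in the last two vanish on $L$, so Proposition 4 applies.

Assume (1) for $j$. Put $H=P+Q$, which has no zero. Since $PQ=0$, we have $PH=P^2$ and $QH=Q^2$.

Let $B,B'\in W_j$. Then
$$(PBB')\,H=(PB)(PB')\in I_{4k}^{2j}.$$
As $4k<h$, Proposition 5 gives $PBB'\in I_{3k}^{2j}$. Hence $P\in V_{2j}$.

Next let $A\in V_{2j}$. Taking $B=B'=Q$ in the definition of $V_{2j}$ gives
$$(AQ)\,H=AQ^2\in I_{3k}^{2j}.$$
By Proposition 5, $AQ\in I_{2k}^{2j}$. The two statements about $W_{2j}$ are symmetric, and (1) follows.

Stop at the first $j>2k$. Then $QV_j=\{0\}$, so every member of $V_j$ vanishes on $g^{-1}(0)$. Also $P\in V_j$. Hence $g(a)=1$ if and only if some basis vector of $V_j$ is nonzero at $a$.

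It remains to choose the prime. Let $N=2^q$. The real polynomials of degree at most $k$ that vanish on $g^{-1}(0)$ form the kernel of a $0/1$ matrix with at most $N$ columns. By Cramer's rule, this kernel has a basis of integer vectors with entries of absolute value at most $N!$. Since $g$ has a real $k$-pair, at each point of $g^{-1}(1)$ some basis polynomial is nonzero.

A combination of the basis with independent uniform coefficients in $\{0,\dots,N\}$ vanishes at such a point with probability at most $1/(N+1)$. So some combination $P$ is nonzero on all of $g^{-1}(1)$. Its values are integers of absolute value at most $N^3N!\le2^{N^2}$. We obtain $Q$ in the same way.

The pair $(P,Q)$ has $N$ nonzero values in all, and at most $N^3$ primes divide one of them. Modulo any other prime it remains a $k$-pair. We therefore run the algorithm for each of the first $2N^3+1$ primes above $q$, and take the majority answer at every point. These primes have magnitude $2^{O(k)}$, so the total time is $2^{O(k)}$. □

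**Theorem 7.** *The functions of rational degree $k$ on $n$ variables have a self-corrector with tolerance $2^{-8k-5}$. It makes at most $2^{8k+2}$ non-adaptive queries and runs in time $2^{O(k)}\mathrm{poly}(n)$.*

*Proof.* Let $q=8k+2$, and choose a uniformly random map $\pi:[n]\to[q]$. For $a\in\{0,1\}^q$, let $x^a$ be the assignment with coordinates $x_i+a_{\pi(i)}$. The function $g(a)=f(x^a)$ has rational degree at most $k$, and $g(0)=f(x)$.

For a fixed $a\in L$, the bits $a_{\pi(1)},\dots,a_{\pi(n)}$ are independent and unbiased. Thus $x^a$ is uniform on $\{0,1\}^n$. Query $F(x^a)$ for all $a\in L$. With probability at least $1-2^{q}2^{-8k-5}=7/8$, every answer equals $g(a)$. In that case Lemma 6 returns $g(0)$. □

The tolerance is optimal up to the constant in the exponent. Indeed, a conjunction of $k$ variables differs from the zero function on a $2^{-k}$ fraction of the cube.

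### 3.2 Learning DNF formulas of small rational degree

By Lemma 3 and Theorem 7, any class of rational degree $O(\log n)$ that is PAC learnable with membership queries in polynomial time under the uniform distribution is exactly learnable in polynomial time. For DNF formulas we use two published results.

- DNF formulas with $m$ terms can be learned to error $\varepsilon$ under the uniform distribution, with probability $11/12$, in time $\mathrm{poly}(n,m,1/\varepsilon)$ [**Jac97**]. The membership queries can be made non-adaptive [**Fel07**].
- There is a constant $c$ such that every $t$-DNF agrees, outside a $\delta$ fraction of the cube, with a DNF of at most $(2+\frac1t\log\frac1\delta)^{ct}$ terms [**LWZ21**].

**Theorem 8.** *The following classes are exactly learnable by a randomized algorithm that uses only non-adaptive membership queries:*

1. *$m$-term DNF formulas of rational degree $k$, in time $\mathrm{poly}(n,m,2^k)$;*
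2. *$w$-DNF formulas of rational degree $k$, with any number of terms, in time $\mathrm{poly}(n,2^{w+k})$.*

*Proof.* Let $\varepsilon=2^{-8k-5}$. By Lemma 3 and Theorem 7, it suffices to achieve error $\varepsilon$ with probability $5/6$. For the first class, the learner of [**Fel07**] does this directly.

For the second class, put $t=w+k+\lceil\log n\rceil$ and $\delta=2^{-Ct}$, where $C$ is a constant to be chosen. The target $f$ is $\delta$-close to a DNF $g$ with at most $m=(2+C)^{ct}$ terms. With parameters $m$ and $\varepsilon/2$, the non-adaptive learner has running time, and hence number of queries, at most $(2+C)^{c't}$. Here $c'$ does not depend on $C$. Fix $C$ so large that $\delta\le\varepsilon/2$ and $(2+C)^{c't}\delta\le1/12$.

Choose a uniform $z$, and run the learner within this time bound on $x\mapsto f(x+z)$. Each resulting query to $f$ is uniformly distributed. So with probability at least $11/12$, all the answers agree with $x\mapsto g(x+z)$, which is an $m$-term DNF. After shifting the hypothesis back by $z$, we have error at most $\varepsilon/2+\delta\le\varepsilon$ with probability at least $5/6$. □

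For a $w$-DNF the polynomial $P$ is always available, as the sum of the terms. Thus an $O(\log n)$-DNF is learnable in polynomial time whenever its satisfying assignments are exactly the zeros, on the cube, of some real polynomial of degree $O(\log n)$. The learner is not given this polynomial, and we assume nothing about its coefficients or its number of monomials.

By Proposition 2, this covers the non-monotone classes of [**Dom96**], with $O(\log n)$ in place of $O(\sqrt{\log n})$. Our hypothesis is a general circuit, whereas that of [**Dom96**] has depth three. The conjunctions of $k$ literals show that $\Omega(2^k)$ queries are needed in the first part, and in the second part when $w\ge k$.

## 4 Learning arbitrary functions

Without a small DNF we have no approximate learner to start from. We use instead a rule that fills in one missing value, together with a bound on decision tree depth. The depth will appear only in the base of the running time, so a crude polynomial bound on it is enough.

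**Definition 9.** Let $\mathcal C$ be a class that contains the constant functions on any number of variables and is closed under fixing variables. A *completion rule of order $r$* is a deterministic algorithm that, given the truth table of a member of $\mathcal C$ on $r+1$ variables with one entry erased, returns that entry.

In such a class, every minimal sensitive block has size at most $r$. Otherwise some restriction to $r+1$ variables would differ from a constant at exactly one point, and the rule could not be right for both.

**Proposition 10.** *The functions of rational degree $k$, and those of sensitivity $k$, have completion rules of order $2k$ that run in time $2^{O(k)}$.*

*Proof.* Let $z\in\{0,1\}^{2k+1}$ be the erased point. For sensitivity, take the majority of its $2k+1$ neighbors, as in [**GN+16**].

For rational degree, answer $1$ if some polynomial $A$ of degree at most $k$ vanishes at all the known zeros of $f$ but not at $z$. This is decided by Gaussian elimination. Let $(P,Q)$ be a $k$-pair. If $f(z)=1$, then $A=P$ works. If $f(z)=0$ and such an $A$ existed, then $AQ$ would be nonzero only at $z$. This is impossible in degree at most $2k$. □

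The next bound, and the idea of its proof, are due to Kothari, Kovacs-Deak, Wang and Yang [**KK+26**]. We include the argument for completeness.

**Proposition 11.** *A function of rational degree $k$ has a decision tree of depth at most $2k^4$. A function of sensitivity $k$ has one of depth at most $2k^8$.*

*Proof.* Let $f$ be nonconstant with a $k$-pair $(P,Q)$. Choose $x$ maximizing $|P|$, and scale so that $P(x)=1$. Take a maximal family $B_1,\dots,B_b$ of disjoint minimal sensitive blocks at $x$. On the subcube spanned by $x$ and $x+1_{B_i}$, the polynomial $Q$ is nonzero at just one point. Hence $|B_i|\le k$.

The function $u\mapsto P(x+\sum_i u_i1_{B_i})$ on $\{0,1\}^b$ has degree at most $k$ and absolute value at most $1$. It equals $1$ at $0$ and vanishes at every $e_i$. Set all variables of its multilinear polynomial equal to a real $t$. The resulting polynomial is bounded by $1$ on $[0,1]$ and has derivative $-b$ at $0$. Markov's inequality for polynomials gives $b\le2k^2$.

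The union $U$ of the blocks has at most $2k^3$ elements. By maximality, fixing $U$ as in $x$ makes $f$ constant, and so makes $Q$ zero. Thus $U$ meets every monomial of $Q$ of top degree. Reading the variables of $U$ therefore lowers the degree of $Q$, whatever their values. After at most $k$ such rounds, $f$ is constant.

For the second statement, Huang [**Hua19**] proved that a function of sensitivity $k$ has degree at most $k^2$. Its rational degree is then at most $k^2$. □

For the rest of this section, $\mathcal C$ has a completion rule of order $r\ge1$ that runs in time $T$. The functions considered belong to $\mathcal C$ and have decision trees of depth at most $D$, where $D\ge\max\{r,2\}$.

### 4.1 Testing equivalence

Our queries are unions of hash buckets, as in the usual constructions of cover-free families. Such families have been used to learn monotone DNF [**ABM14**].

Let $\delta=1/(3r^2D)$ and $b=\lceil\log(2/\delta)\rceil$. Naor and Naor [**NN93**] construct, in time $\mathrm{poly}(n,D)$, a multiset of $D^{O(1)}\log n$ strings of $nb$ bits on which every nonempty parity has bias at most $\delta/2$. Cutting each string into $n$ pieces gives a multiset $\Pi$ of maps $\pi:[n]\to\{0,1\}^b$. Two distinct coordinates collide under at most a $2^{-b}+\delta/2\le\delta$ fraction of these maps. Define
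$$X=\{1_{\pi^{-1}(U)}:\ \pi\in\Pi,\ U\subseteq\{0,1\}^b,\ |U|\le r\}.$$
Then $0\in X$ and $|X|=D^{O(r)}\log n$.

For $|S|\le r$, put $S^\pi=\pi^{-1}(\pi(S))$, so that $1_{S^\pi}\in X$. For every $C\subseteq[n]$, a union bound gives
$$\Pr_{\pi\in\Pi}[\,S^\pi\cap C\ne S\cap C\,]\le r|C|\delta. \tag{2}$$

**Proposition 12.** *Fix an assignment $v$. The values of $f$ on $v+X$ determine $f(v+1_S)$ for every $S\subseteq[n]$. This value can be computed in time $(D+|S|)^{O(r)}\,T\,\mathrm{poly}(n)$.*

*Proof.* Suppose first that $|S|\le r$. Let $C$ be the set of variables read by a depth-$D$ tree on $v+1_S$. By (2), for at least two thirds of the maps $\pi$, the point $v+1_{S^\pi}$ agrees with $v+1_S$ on $C$. So $f(v+1_S)$ is the majority of the known values $f(v+1_{S^\pi})$.

For larger $S$ we use the moving ball of [**GN+16**], inside the subcube spanned by $v$ and $v+1_S$. We know $f$ on the ball of radius $r$ about $v$. Move the center towards $v+1_S$ one coordinate at a time.

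When the center leaves a point $u$, each new point $y$ of the ball is at distance $r+1$ from $u$. All other points of the subcube spanned by $u$ and $y$ lie in the old ball, so the completion rule gives $f(y)$. There are $|S|$ moves, and each ball has at most $(|S|+1)^r$ points. □

Taking $v=0$ gives an equivalence test that does not depend on how the functions are represented.

**Lemma 13.** *Two members of $\mathcal C$ of decision tree depth at most $D$ are equivalent if and only if they agree on $X$.*

### 4.2 Learning without randomness

Proposition 12 takes time $n^{O(r)}$ at a general point, which is too slow. To evaluate $f(x)$ quickly, we find a small set of coordinates of $x$ that fixes the value.

**Proposition 14.** *Suppose $f$ is known on $X+X$, and let $y$ have weight at most $rD^2$. In time $D^{O(r)}\,T\,\mathrm{poly}(n)$ we can compute $f(y)$ and a list of sensitive blocks at $y$, each of size at most $r$, that includes every minimal one.*

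*Proof.* For each $v\in X$, compute
$$B(v)=\{i:\ v_i=1\text{ and }f(y+v+e_i)\ne f(y+v)\}.$$
Keep $B(v)$ if it has size at most $r$ and $f(y+1_{B(v)})\ne f(y)$. Every point at which we evaluate $f$ is within distance $rD^2+r$ of a known member of $X$. Proposition 12 therefore gives the time bound.

Let $B$ be a minimal sensitive block at $y$, so $|B|\le r$. Let $C$ consist of the variables that the tree reads on $y+1_B$ and on the points $y+1_{B\setminus\{i\}}$ for $i\in B$. Then $|C|\le(r+1)D$. By (2), some $\pi$ has $B^\pi\cap C=B\cap C$.

Put $v=1_{B^\pi}$. The point $y+v$ agrees with $y+1_B$ on $C$, so $f(y+v)\ne f(y)$. For $i\in B$, the point $y+v+e_i$ agrees with $y+1_{B\setminus\{i\}}$ on $C$, so its value is $f(y)$. For $i\in B^\pi\setminus B$, we have $i\notin C$, so flipping $i$ does not change the value at $y+v$. Hence $B(v)=B$. □

```
algorithm EVAL(x)
  K := ∅ ;  y := 0
  while some listed block at y is disjoint from K do
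     choose a maximal family of pairwise disjoint such blocks
     U := the union of this family ;  K := K ∪ U
     y := the assignment equal to x on K and to 0 elsewhere
  end
  return f(y)
```

**Fig. 2.** Evaluating the target from its values on $X+X$.

**Theorem 15.** *Let $\mathcal C$ have a completion rule of order $r\geq1$ running in time $T$, and let $D\ge\max\{r,2\}$. The members of $\mathcal C$ of decision tree depth at most $D$ are exactly learnable from $D^{O(r)}\log^2n$ non-adaptive membership queries in deterministic time $\mathrm{poly}(n,D^r,T)$.*

*Proof.* Query $X+X$, and output a circuit that simulates Figure 2 with the lists of Proposition 14. The analysis follows the degree-reduction argument of Nisan and Smolensky (see [**BW02**]).

Let $f_K$ be $f$ with the variables of $K$ fixed as in $x$. If no listed block avoids $K$, then no sensitive block at $y$ avoids $K$. In that case $f_K$ is constant, and $f(x)=f(y)$.

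Otherwise $f_K$ is nonconstant. Every sensitive block contains a variable that the tree reads on $y$. So the chosen family has at most $D$ members, and $|U|\le rD$. By maximality, $U$ meets every minimal sensitive block that avoids $K$. Hence fixing $U$ as in $y$ makes $f_K$ constant. It follows that $U$ meets every top-degree monomial of the real polynomial $f_K$, and so $f_{K\cup U}$ has smaller degree.

Since $\deg f\le D$, there are at most $D$ rounds. Thus $|K|\le rD^2$ throughout, and Proposition 14 applies in every round. □

Propositions 10 and 11 allow us to take $r=2k$, $D=2k^8$ and $T=2^{O(k)}$ in Lemma 13 and Theorem 15.

**Theorem 16.** *The class of functions of rational degree $k$, and the class of functions of sensitivity $k$, are each exactly learnable from $k^{O(k)}\log^2n$ non-adaptive membership queries in deterministic time $k^{O(k)}\mathrm{poly}(n)$. Within the same time one can construct $k^{O(k)}\log n$ assignments that distinguish any two members of the class.*

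Here we take $k\ge2$ to absorb constant factors. The time is polynomial for $k=O(\log n/\log\log n)$, whereas a quadratic exponent allows only $k=O(\sqrt{\log n})$.

The bound of Theorem 15 cannot be improved in general. The polynomials over $GF(2)$ of degree at most $r$ have a completion rule of order $r$, because their truth tables on $r+1$ variables have even weight. At least $2^{\binom Dr}$ of them depend only on the first $D\le n$ variables. Learning these requires at least $\binom Dr$ queries, which is $D^{\Omega(r)}$ when $D\ge r^2$.

## 5 Conclusions

For functions of logarithmic rational degree, learning under the uniform distribution is already as strong as exact learning. This makes the DNF formulas of that rational degree exactly learnable in randomized polynomial time, provided they have polynomial size or logarithmic width. For arbitrary functions of logarithmic rational degree or sensitivity, we obtained deterministic time $n^{O(\log\log n)}$.

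The main question we leave is whether all functions of rational degree $k$ are learnable in time $2^{O(k)}\mathrm{poly}(n)$. By Theorem 7, it would suffice to learn them to error $2^{-8k-5}$ under the uniform distribution. We also do not know an explicit equivalence test with $2^{O(k)}\log n$ assignments, for either rational degree or sensitivity. The example at the end of Section 4 shows that such a test must use more than a completion rule and a depth bound. Finally, since our hypotheses are circuits, we do not address the questions on proper learning raised in [**Dom96**].
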